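# A Square-Root Law and Its Computational Price for Non-Convex Learning of Individualized Combination Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized treatment rules for combinations of $K$ treatments are often learned by minimizing a surrogate loss over a vector of decision functions. With unrestricted interactions, a consistent convex loss needs $2^K-1$ decision functions. A non-convex loss can be Fisher consistent with only $K$, but Fisher consistency concerns global minimizers, while algorithms return stationary points. This paper determines how many decision functions a smooth loss needs for every second-order stationary point to recommend a treatment with regret at most $\varepsilon$. If the outcome model has $N$ main effects and interactions, the answer is $\sqrt{2N}+O(1)$ for every $0<\varepsilon<1$, with upper and lower bounds that differ by four. Pairwise interactions therefore need between $K$ and $K+4$ functions. We also determine the computational price of this saving. For unrestricted interactions, fixed $\varepsilon\le1/2$, and a condition number $\kappa$ at least a fixed power of $2^K/\varepsilon$, the minimal number has exact order
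$$2^{K/2}+2^K\,\frac{\log\log\kappa}{\log\kappa}.$$
The full square-root saving requires a condition number doubly exponential in $K$. With a condition number polynomial in the number of combinations, non-convexity saves a factor of order $K/\log K$.

## 1 Introduction

An individualized treatment rule (ITR) assigns a treatment according to a patient's characteristics. In many diseases several treatments are given together, and the effect of one depends on which others are present. With $K$ single treatments there are $2^K$ combinations. One would like to account for their interactions without fitting a separate function of the covariates for each combination.

There are two main approaches to estimating an ITR. Indirect methods fit the conditional mean outcome and then maximize it [16]. Direct methods, including outcome weighted learning [20] and residual weighted learning [21], minimize a surrogate for a weighted classification error. Both learn a vector of real-valued decision functions and convert it into a recommendation.

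For combination treatments, Liang, Ye and Fu [11] use $K$ decision functions and a convex loss, which is Fisher consistent when interactions are weak. Xu, Cao, Chen, Zeng, Fu and Qu [18] remove the restriction on interactions by giving up convexity. Their generalized $\psi$-loss is Fisher consistent with the same $K$ functions. As they note, their algorithm is only guaranteed to reach a stationary point, while their consistency theory concerns global minimizers. This raises the question of how much of the reduction from $2^K$ to $K$ survives when the two guarantees must hold at the same point.

Earlier dimension bounds do not settle this question. Ramaswamy and Agarwal [17] show that a consistent convex loss for $m$ classes needs $m-1$ functions. Later work unifies such bounds [5], trades dimension against the set of distributions on which consistency holds [14], and treats further multi-label problems [19], all for convex losses. Levin, Kileel and Boumal [10] characterize when a given smooth parametrization maps second-order stationary points to stationary points of the original problem. Here we minimize the dimension over all smooth losses and all ways of converting their minimizers into decisions.

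This paper gives two matching pairs of bounds. First, if the outcome model has $N$ main effects and interactions, then $\sqrt{2N}+O(1)$ decision functions are necessary and sufficient for all second-order stationary points to be $\varepsilon$-optimal. A convex loss needs $N$. The transition is abrupt: below the threshold the regret can be half the range of the outcome, and four functions above it the regret can be made arbitrarily small. Second, for unrestricted interactions we determine the trade-off between dimension and conditioning up to constant factors. The lower bound assumes nothing about the form of the loss and holds at constant regret.

Several ingredients are classical. The count of first and second derivatives behind the square-root lower bound is the one in Kuiper's theorem on tight immersions [9]. Our construction uses the absence of spurious minima in rank-one approximation [1] and an exchange step in the spirit of Frank and Wolfe [6]. A square root also appears in Burer–Monteiro factorization [3], where it bounds the rank of a matrix factor rather than the total number of variables. The conditioning lower bound uses the duality argument behind semidefinite factorizations [7] and Maurey's sampling method [15], applied as in approximate rank reduction [2].

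Section 2 defines the problem. Section 3 constructs the loss and gives an algorithm. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Background

We observe covariates $X$, a combination treatment $A\in\mathcal A=\{-1,1\}^K$, and an outcome $Y\in[-1,1]$, with larger outcomes preferred. Put $m=2^K$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Assume that the observed outcome is the potential outcome under the assigned treatment, that there is no unmeasured confounding, and that the propensities $\mathbb P(a\mid x)$ are known and positive. The value of a rule $\pi$ is then $\mathcal V(\pi)=\mathbb E[\mu_{\pi(X)}(X)]$, and the optimal value is $\mathcal V^*=\mathbb E[\max_a\mu_a(X)]$. For a vector $\mu$ of mean outcomes, define
$$\operatorname{reg}(a,\mu)=\max_b\mu_b-\mu_a .$$

Write $\chi_S(a)=\prod_{j\in S}a_j$ for $S\subseteq\{1,\dots,K\}$. The model with interactions of order at most $r$ is
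$$\Theta_r=\Big\{\mu\in[-1,1]^{\mathcal A}:\ \mu_a=\sum_{|S|\le r}\beta_S\chi_S(a)\Big\},\qquad N=\sum_{j=1}^r\binom Kj .$$
Thus $N$ counts the main effects and interactions. Each $\beta_S=m^{-1}\sum_a\mu_a\chi_S(a)$ lies in $[-1,1]$. The case $r=K$ places no restriction on interactions.

A weighted learning method specifies a loss $\ell(u;a,y)$ with $u\in\mathbb R^d$, and a decoder $D:\mathbb R^d\to\mathcal A$. It minimizes $\mathbb E[\ell(f(X);A,Y)/\mathbb P(A\mid X)]$ over $d$ decision functions $f=(f_1,\dots,f_d)$ and recommends $D(f(x))$. When $Y\in\{-1,1\}$, the conditional risk at a fixed $x$ has the form
$$R_\mu(u)=R_0(u)+\sum_{a\in\mathcal A}\mu_aR_a(u),\tag{1}$$
whatever the loss. Conversely, (1) is the conditional risk of $\ell=R_0/m+yR_a$ for every bounded outcome. For both upper and lower bounds we may therefore define a *surrogate with $d$ decision functions* to be a family (1) together with a decoder.

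The residual weighted $\psi$-loss of [18] is an example, with $d=K$ and $D=\operatorname{sign}$. If $\bar\mu$ is the average of the $\mu_a$, its conditional risk is
$$R_\mu(u)=-(\mu_{\operatorname{sign}(u)}-\bar\mu)\min\{1,|u_1|,\dots,|u_K|\}.$$
Its global minimizers recommend optimal treatments. However, every $u$ with $\min_j|u_j|>1$ is a local minimizer, so every combination is recommended by some local minimizer. We ask whether a better loss can avoid such points.

For $\delta\ge0$, call $u$ a *$\delta$-stationary point* of $R$ if
$$\|\nabla R(u)\|\le\delta\quad\text{and}\quad\nabla^2R(u)\succeq-\delta I .$$
This second-order condition is the standard guarantee of smooth non-convex optimization [8, 13]. Unmarked norms are Euclidean or operator norms.

**Definition 2.1.** Let $\kappa\ge1$. A twice continuously differentiable surrogate is *$(\varepsilon,\kappa)$-benign* on $\Theta_r$ if, for every $\mu\in\Theta_r$:

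- **(B1)** $R_\mu(0)-\inf R_\mu\le\kappa$;
- **(B2)** $\nabla R_\mu$ and $\nabla^2R_\mu$ are $\kappa$-Lipschitz;
- **(B3)** every $\kappa^{-1}$-stationary point $u$ of $R_\mu$ satisfies $\operatorname{reg}(D(u),\mu)\le\varepsilon$.

Let $d_r(\varepsilon,\kappa)$ be the least $d$ for which such a surrogate exists, or $\infty$ if there is none. Let $d_r(\varepsilon)=\min_\kappa d_r(\varepsilon,\kappa)$.

We call $\kappa$ the condition number. It bounds the initial gap, the smoothness and the inverse tolerance, which are the quantities that enter iteration bounds. All three conditions weaken as $\kappa$ grows.

## 3 Methodology

Section 3.1 constructs a loss whose stationary points determine $N$ means from about $\sqrt{2N}$ variables. Section 3.2 describes how to minimize it.

### 3.1 A Weighted Learning Loss with Two Candidates

Let $d_0(N)$ be the least positive integer $d$ with $d(d+3)/2\ge N$, that is,
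$$d_0(N)=\Big\lceil\frac{\sqrt{8N+9}-3}{2}\Big\rceil .$$
The target is a vector $\beta\in[-1,1]^N$. Fix an accuracy $\gamma\in(0,1]$ and an integer $1\le q\le N$, which controls the trade-off between dimension and conditioning. Put
$$k=d_0(N)+1,\qquad\tau=\frac{\gamma^2}{32k^2},\qquad L=\lceil40N/\tau\rceil,\qquad\Delta=2/L .$$
Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

The loss keeps two candidates for $\beta$, one active and one idle. A rank-one approximation problem finds a point better than the active candidate, a steering term moves the idle candidate there, and a mixing variable then exchanges their roles. A stationary point is one at which none of these moves is available.

**Storing a candidate.** Split the $N$ coordinates into nonempty groups $I_1,\dots,I_q$ of size at most $\lceil N/q\rceil$. List the $M_j=(L+1)^{|I_j|}$ points of the grid $\{-1,-1+\Delta,\dots,1\}^{I_j}$ as $v_{j,l}$, with $l$ taken modulo $M_j$. For integers $l$ and $x\in[l,l+1]$, set
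$$p_j(x)=v_{j,l}+\sigma(x-l)(v_{j,l+1}-v_{j,l}).$$
This smooth periodic curve equals $v_{j,l}$ when $|x-l|\le1/4$. A vector $s\in\mathbb R^q$ stores the candidate $p(s)=(p_1(s_1),\dots,p_q(s_q))\in[-1,1]^N$, whose squared error is
$$Q_1(s)=\|\beta-p(s)\|^2 .$$

**Finding an improvement.** The symmetric $k\times k$ matrices of trace zero form a space of dimension $k(k+1)/2-1\ge N$. Let $\mathcal M$ be a linear isometry from $\mathbb R^N$ into this space, for the Frobenius norm. Let $\mathcal M^*$ be its adjoint, defined on all symmetric matrices. For $\theta\in\mathbb R^k$, put $\omega=4k(\sin\theta_1,\dots,\sin\theta_k)$ and
$$Q_2(s,\theta)=\|\mathcal M(\beta-p(s))-\omega\omega^T\|_F^2,\qquad z(s,\theta)=p(s)+\mathcal M^*(\omega\omega^T).$$
The proposed improvement $z$ is a function of $(s,\theta)$ alone. Since $\mathcal M^*\mathcal M=I$ and $\|\mathcal M^*\|=1$,
$$\|\beta-z(s,\theta)\|^2\le Q_2(s,\theta).\tag{2}$$

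**Steering the idle candidate.** Let $[z]$ denote coordinatewise truncation to $[-1,1]$. We use a smooth partition of unity $(h_{j,l})_l$ on $\mathbb R^{I_j}$ such that
$$h_{j,l}(z)>0\quad\Longrightarrow\quad\|[z]-v_{j,l}\|_\infty\le\Delta.\tag{3}$$
To construct it, put $\sigma_i(x)=\sigma((x+1)/\Delta-i)$ for $0\le i<L$, with $\sigma_{-1}=1$ and $\sigma_L=0$. Attach $\sigma_{i-1}-\sigma_i$ to the grid value $-1+i\Delta$, and take products over coordinates.

Let $G_j$ be the $M_j$-periodic function with $G_j(0)=0$ and
$$G_j''(x)=1-M_j\,\sigma'(x+\tfrac12),\qquad-\tfrac12\le x\le M_j-\tfrac12 .$$
It exists because the right side has mean zero. It satisfies $G_j''(x)=1$ unless $x$ is within $1/4$ of $M_j\mathbb Z$. For a second stored candidate $s'\in\mathbb R^q$, define
$$Q_3(s,s',\theta)=-\sum_{j=1}^q\sum_{l=0}^{M_j-1}h_{j,l}\big(z(s,\theta)_{I_j}\big)\,G_j(s_j'-l).$$

**Exchanging the candidates.** Let $\Lambda$ be the smallest number that is at least $3200k^3/\gamma^2$ and bounds $|Q_1|,|Q_2|,|Q_3|$ and the norms of their first three derivatives, for all arguments and all $\beta\in[-1,1]^N$. Put
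$$\Phi(s,s',\theta)=Q_1(s)+\Lambda^{-3}Q_2(s,\theta)+\Lambda^{-6}Q_3(s,s',\theta).$$
For $u=(t,s,s',\theta)\in\mathbb R^{1+2q+k}$, define
$$F_\beta(u)=\cos^2t\;\Phi(s,s',\theta)+\sin^2t\;\Phi(s',s,\theta)+\frac\tau5\sin^2t\cos^2t-(1+\Lambda^{-3})\|\beta\|^2.\tag{4}$$
The last term cancels the part that is quadratic in $\beta$, so $F_\beta$ is affine in $\beta$. The estimate is the active candidate: $\hat\beta(u)=p(s)$ if $\cos2t\ge0$, and $\hat\beta(u)=p(s')$ otherwise.

#### 3.1.1 Outcome Weights and Shifts

To learn an ITR, take $\beta=(\beta_S)_{1\le|S|\le r}$. For any bounded shift $g$, form
$$Z_S=\frac{\{Y-g(X)\}\,\chi_S(A)}{m\,\mathbb P(A\mid X)} .$$
Since $\sum_a\chi_S(a)=0$, we have $\mathbb E[Z\mid X]=\beta(X)$. Because (4) is affine in $\beta$, the observable loss $F_Z(f(X))$ has conditional risk $F_{\beta(X)}(f(X))$, whatever the shift. The decoder is
$$D(u)\in\arg\max_a\sum_{1\le|S|\le r}\hat\beta_S(u)\chi_S(a),\tag{5}$$
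with ties broken in a fixed order.

### 3.2 Algorithm and Implementation

Any benign surrogate can be minimized by gradient steps and negative curvature steps; see, for example, [4].

**Algorithm 1.** Given $\delta\in(0,1]$, start at $u=0$ and repeat:

1. If $\|\nabla R_\mu(u)\|>\delta$, move a distance $\delta/\kappa$ along the negative gradient.
2. Otherwise, if $\nabla^2R_\mu(u)$ has an eigenvalue below $-\delta$, choose a corresponding unit eigenvector $v$ with $v^T\nabla R_\mu(u)\le0$, and move a distance $\delta/\kappa$ along $v$.
3. Otherwise, return $u$.

**Proposition 1.** *Under (B1) and (B2), Algorithm 1 returns a $\delta$-stationary point of norm at most $3\kappa^2/\delta^2$ after at most $3\kappa^3/\delta^3$ moves.*

For an $(\varepsilon,\kappa)$-benign surrogate, taking $\delta=1/\kappa$ gives regret at most $\varepsilon$ after at most $3\kappa^6$ moves. The functions (4) are periodic, so for our constructions the starting point can be arbitrary.

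## 4 Theoretical Properties

We first show that every stationary point of (4) determines its target.

**Lemma 4.1.** *The function $F_\beta$ has $d_0(N)+2q+2$ variables, is smooth and periodic in each, and is affine in $\beta$. There is an absolute constant $C_0\ge1$ such that, with $\Gamma=(2N/\gamma)^{C_0\lceil N/q\rceil}$, the following hold for all $\beta\in[-1,1]^N$.*

*(i) $\sup F_\beta-\inf F_\beta\le\Gamma$, and $\nabla F_\beta$ and $\nabla^2F_\beta$ are $\Gamma$-Lipschitz.*

*(ii) Every $\Gamma^{-1}$-stationary point $u$ of $F_\beta$ satisfies $\|\hat\beta(u)-\beta\|\le\gamma$.*

With $q=1$ the construction uses $d_0(N)+4$ variables. The next theorem shows that no smooth loss can save more than four of them.

**Theorem 4.2 (square-root law).** *For all $1\le r\le K$ and $0<\varepsilon<1$,*
$$d_0(N)\le d_r(\varepsilon)\le d_0(N)+4 .$$
*Moreover, take any twice continuously differentiable surrogate with $d<d_0(N)$. For every $u$ there is $\mu\in\Theta_r$ with*
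$$\nabla R_\mu(u)=\nabla R_0(u),\qquad\nabla^2R_\mu(u)=\nabla^2R_0(u),\qquad\operatorname{reg}(D(u),\mu)=1 .$$

Applied to a minimizer of $R_0$, the last statement gives an exact second-order stationary point whose regret is half the range of $Y$. If that minimizer has a positive definite Hessian, the bad point is a strict local minimizer.

For pairwise interactions, $N=K(K+1)/2$ and $d_0(N)=K$. One decision function per single treatment is therefore the right size for pairwise interactions, up to four extra functions. It is too small for three-way interactions when $K\ge5$, and for unrestricted interactions when $K\ge4$. In these cases no smoothing of the $\psi$-loss, and no other smooth loss with $K$ functions, has only good second-order stationary points.

For comparison, convex benign surrogates need exactly $N$ functions for every $0<\varepsilon<1$. This follows from the argument of [17], recalled in Appendix A.3. Table 1 gives the numbers for $K=10$.

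| Interaction order $r$ | Convex losses | All smooth losses |
|---|---|---|
| 1 | 10 | 4 to 8 |
| 2 | 55 | 10 to 14 |
| 3 | 175 | 18 to 22 |
| 10 | 1023 | 44 to 48 |

*Table 1. Minimal number of decision functions for $K=10$ and any $0<\varepsilon<1$.*

The choice $q=1$ has a very large condition number. We next show that this is unavoidable, and determine what can be achieved with a smaller one.

**Theorem 4.3 (dimension versus conditioning).** *There are absolute constants $c,C>0$ such that the following hold for all $K\ge1$ and $0<\varepsilon\le1/2$.*

*(a) For every $\kappa\ge16$,*
$$d_K(\varepsilon,\kappa)\ge c\Big(2^{K/2}+2^K\frac{\log\log\kappa}{\log\kappa}\Big).$$

*(b) For every $\kappa\ge(2^K/\varepsilon)^C$,*
$$d_K(\varepsilon,\kappa)\le C\Big(2^{K/2}+2^K\frac{\log\log\kappa+\log(1/\varepsilon)}{\log\kappa}\Big).$$

The bounds match for fixed $\varepsilon$, and they match up to absolute constants whenever $\varepsilon\ge1/\log\kappa$. If $\kappa$ is a sufficiently large fixed power of $2^K$, the minimal number of decision functions has order $2^K(\log K)/K$. For fixed $0<\alpha\le1/2$, reducing it to order $2^{(1-\alpha)K}$ requires $\log\kappa$ of order $K2^{\alpha K}$, and this order suffices.

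The reason for (a) is as follows. The mean vectors for which a given $u$ is stationary form a set defined by a linear matrix inequality of order $2d+1$. On that set the recommendation $D(u)$ must be nearly as good as each of $m-1$ competitors. We show that a matrix inequality of order much less than $m$ can enforce all these comparisons only on a set of very small volume near the origin. Many distinguishable values of $u$ are then needed, and a loss with condition number $\kappa$ provides only $\kappa^{O(d)}$ of them.

Finally, we pass from conditional risks to the value function. The following bound plays the role of an excess risk bound, with stationarity in place of global optimality.

**Corollary 4.4.** *Take an $(\varepsilon,\kappa)$-benign surrogate with a measurable decoder, and suppose $\mu(x)\in\Theta_r$ for all $x$. Let $f$ be bounded and measurable. Suppose that for every measurable $h$ with $\sup_x\|h(x)\|\le1$, the first and second variations of the population risk satisfy*
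$$\mathbb E\big[h(X)^T\nabla R_{\mu(X)}(f(X))\big]\ge-\eta,\qquad\mathbb E\big[h(X)^T\nabla^2R_{\mu(X)}(f(X))\,h(X)\big]\ge-\eta .$$
*Then $\mathcal V^*-\mathcal V(D\circ f)\le\varepsilon+4\kappa\eta$.*

The lower bounds also transfer to decision functions. Suppose $u$ is a $\delta$-stationary point of $R_\mu$, and take $\mu(x)\equiv\mu$ and $f\equiv u$. Then both inequalities hold with $\eta=\delta$, while the loss of value is $\operatorname{reg}(D(u),\mu)$. This constant $f$ belongs to every linear or kernel class with an intercept.

## 5 Conclusion and Discussion

We have determined how far non-convexity can reduce the number of decision functions when all second-order stationary points must give good recommendations. Without a limit on conditioning, the number falls from $N$ to $\sqrt{2N}+O(1)$. For unrestricted interactions, Theorem 4.3 gives the order of the whole trade-off, from polynomial conditioning to this limit.

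Lemma 4.1 applies to any bounded vector of means, so the upper bound extends beyond treatment rules. For example, ranking $n$ documents under pairwise disagreement depends on $n(n-1)/2$ means. Thus $n+3$ functions suffice up to arbitrarily small regret, whereas consistent convex losses need order $n^2$ [17].

The results have several limits. They concern dimension and iteration counts, and do not reduce the sample size, the cost of evaluating the loss, or the cost of the maximization in (5). The constants have not been optimized, and the construction is meant to establish the thresholds rather than to be used as it stands. Corollary 4.4 allows all bounded perturbations of $f$, so it does not cover a misspecified linear class. The lower bounds do not exclude methods that rely on a special initialization or on higher derivatives. The exact conditioning trade-off for a fixed interaction order, in particular $r=2$, remains open.

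## Appendix A

### A.1 Algorithm Convergence

By (B2), a gradient move decreases $R_\mu$ by at least $\delta^2/\kappa-\delta^2/(2\kappa)$. A curvature move decreases it by at least $\delta^3/(2\kappa^2)-\delta^3/(6\kappa^2)$. Both decreases are at least $\delta^3/(3\kappa^2)$. By (B1) there are at most $3\kappa^3/\delta^3$ moves, each of length $\delta/\kappa$. This proves Proposition 1. ∎

### A.2 Proof of Lemma 4.1

Note that $2\le k\le N+1$ and $N\le k^2$. We first show that the rank-one problem finds an improvement.

**Lemma A.1.** *Let $E$ be a symmetric $k\times k$ matrix with trace zero and $\gamma\le\|E\|_F\le2k$. Put $J(\omega)=\|E-\omega\omega^T\|_F^2$ and $\tilde J(\theta)=J(4k\sin\theta)$. If $\theta$ is a $\delta$-stationary point of $\tilde J$ with $\delta\le\gamma^2/(100k^3)$, then $\tilde J(\theta)\le\|E\|_F^2-\tau$.*

*Proof.* With $B=\operatorname{diag}(4k\cos\theta_i)$, we have
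$$\nabla J=4(\|\omega\|^2\omega-E\omega),\qquad\nabla^2J=4(\|\omega\|^2I+2\omega\omega^T-E),$$
$$\nabla\tilde J=B\nabla J,\qquad\nabla^2\tilde J=B(\nabla^2J)B-\operatorname{diag}(\omega_i\partial_iJ).$$

Suppose first that $\|\omega\|^2\ge8k^2$, and choose $i$ with $|\omega_i|$ largest. Then $\omega_i^2\ge8k$ and $|(E\omega)_i|\le2k^{3/2}|\omega_i|$, so
$$\omega_i\partial_iJ\ge4\omega_i^2(8k^2-2k^{3/2})\ge1 .$$
Hence $4k|\partial_iJ|\ge1$, and the gradient condition gives $|\cos\theta_i|\le\delta$. Since $\|\omega\|^2\le16k^3$, we have $|\partial_i^2J|\le200k^3$. Therefore $\partial_i^2\tilde J\le3200k^5\delta^2-1<-\delta$, a contradiction.

Thus $\|\omega\|^2<8k^2$. Every $\cos^2\theta_i$ then exceeds $1/2$, so $\|B^{-1}\|\le1$. It follows that
$$\|\nabla J\|\le\delta,\qquad\nabla^2J\succeq-(1+4k)\delta I\succeq-(\gamma/k)I .$$

Let $\lambda$ be the largest eigenvalue of $E$. Since the trace is zero, all eigenvalues $\lambda_i$ lie in $[-(k-1)\lambda,\lambda]$. Summing $(\lambda-\lambda_i)(\lambda_i+(k-1)\lambda)\ge0$ gives $\|E\|_F^2\le k(k-1)\lambda^2$, so $\lambda\ge\gamma/k$. Testing $\nabla^2J$ on a top eigenvector of $E$ gives $4(3\|\omega\|^2-\lambda)\ge-\gamma/k$. Hence $\|\omega\|^2\ge\gamma/(4k)$, and
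$$J(\omega)-\|E\|_F^2=-\|\omega\|^4+\tfrac12\omega^T\nabla J\le-\frac{\gamma^2}{16k^2}+\frac{3k\delta}2\le-\tau.\qquad∎$$

*Bounds on derivatives.* The derivatives of order at most three of $p$, $z$, $Q_1$ and $Q_2$ are bounded by a fixed polynomial in $N$. Each $h_{j,l}$ is a product of at most $N$ functions with values in $[0,1]$, so its derivatives of these orders are bounded by a fixed polynomial in $N$ and $L$. Those of $G_j$ are $O(M_j^2)$.

Thus $\Lambda$ is at most a fixed polynomial in $N$, $1/\gamma$ and $\max_jM_j\le(L+1)^{\lceil N/q\rceil}$. The oscillation of $F_\beta$ and its first three derivatives are $O(\Lambda)$. For a large enough absolute constant $C_0$, part (i) holds and $\Gamma\ge\Lambda^{15}$.

For part (ii), let $u=(t,s,s',\theta)$ be $\delta$-stationary with $\delta=\Lambda^{-15}$. The isometry $(t,s,s')\mapsto(\pi/2-t,s',s)$ preserves $F_\beta$, so we may assume $\cos2t\ge0$. Then $\hat\beta(u)=p(s)$. Write $\Phi=\Phi(s,s',\theta)$ and $\Phi^\circ=\Phi(s',s,\theta)$, and recall that $\tau\ge100/\Lambda$.

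*Step 1: the idle candidate has negligible weight and is not much better.* Put $\zeta=\Phi^\circ-\Phi+(\tau/5)\cos2t$. Then
$$\partial_tF_\beta=\zeta\sin2t,\qquad\partial_t^2F_\beta=2\zeta\cos2t-\tfrac{2\tau}5\sin^22t .$$
Multiply $\partial_t^2F_\beta\ge-\delta$ by $|\sin2t|$ and use $|\zeta\sin2t|\le\delta$. This gives $(2\tau/5)|\sin2t|^3\le3\delta$, so $|\sin2t|^3\le\Lambda^{-14}$. Since $\cos^2t\ge1/2$,
$$\sin^2t\le\sin^22t\le\Lambda^{-9}.$$
In particular $\cos2t\ge1/2$. The second derivative condition now gives $\zeta\ge-\delta$, and therefore
$$\Phi^\circ-\Phi\ge-\tau/5-\delta>-2\tau/5.\tag{6}$$

For fixed $t$, the function $F_\beta$ equals $\Phi+\sin^2t\,(\Phi^\circ-\Phi)$ plus a constant. The first two derivatives of $\Phi$ and $\Phi^\circ$ have norm at most $2\Lambda$. Since $\delta+4\Lambda^{-8}\le\Lambda^{-7}$, the point $(s,s',\theta)$ is $\Lambda^{-7}$-stationary for $\Phi$.

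*Step 2: the idle candidate is at the proposed point.* Write $z=z(s,\theta)$. For each $j$,
$$\partial_{s_j'}^2\Phi=-\Lambda^{-6}\sum_lh_{j,l}(z_{I_j})\,G_j''(s_j'-l).$$
This equals $-\Lambda^{-6}$ unless $s_j'$ is within $1/4$, modulo $M_j$, of some $l$ with $h_{j,l}(z_{I_j})>0$. The value $-\Lambda^{-6}$ is excluded by Step 1. Hence $p_j(s_j')=v_{j,l}$ for such an $l$, and (3) gives $\|p(s')-[z]\|_\infty\le\Delta$.

The vectors $\beta$, $p(s')$ and $[z]$ lie in $[-1,1]^N$, and truncation does not increase the distance to $\beta$. Using (2),
$$Q_1(s')\le\|\beta-[z]\|^2+4N\Delta\le Q_2(s,\theta)+\tau/5.\tag{7}$$

*Step 3: the active candidate is accurate.* By Step 1, $\theta$ is stationary for $Q_2(s,\cdot)$ with tolerance
$$\Lambda^3(\Lambda^{-7}+\Lambda^{-5})\le\Lambda^{-1}\le\gamma^2/(100k^3).$$
Suppose $\|\beta-p(s)\|>\gamma$. Since $\|\beta-p(s)\|\le2\sqrt N\le2k$, Lemma A.1 applies to $E=\mathcal M(\beta-p(s))$ and gives $Q_2(s,\theta)\le Q_1(s)-\tau$. By (7),
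$$\Phi^\circ-\Phi\le Q_1(s')-Q_1(s)+4\Lambda^{-2}\le-3\tau/5 .$$
This contradicts (6), so $\|\beta-p(s)\|\le\gamma$. ∎

### A.3 Proof of Theorem 4.2

*Upper bound.* Apply Lemma 4.1 to the vector $\beta$ of main effects and interactions, with $q=1$ and $\gamma=\varepsilon/(2\sqrt N)$. Since $\beta$ is linear in $\mu$, the family $R_\mu=F_\beta$ has the form (1). It satisfies (B1) and (B2) with $\kappa=\Gamma$.

At a $\Gamma^{-1}$-stationary point, the sum in (5) differs from $\mu_a-\beta_\emptyset$ by at most $\sqrt N\gamma=\varepsilon/2$ for every $a$. Its maximizer has regret at most $\varepsilon$, which proves (B3).

*Lower bound.* Suppose $d(d+3)/2<N$, and fix $u$. The linear span of $\Theta_r$ has dimension $N+1$. The conditions
$$\sum_a\mu_a\nabla R_a(u)=0,\qquad\sum_a\mu_a\nabla^2R_a(u)=0,\qquad\mu_{D(u)}=0$$
consist of at most $d+d(d+1)/2+1\le N$ homogeneous linear equations. They have a nonzero solution in this span. Scale it, changing its sign if necessary, so that $\max_a\mu_a=\|\mu\|_\infty=1$. Then $\mu\in\Theta_r$ has the three stated properties.

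If (B1) and (B2) hold, Proposition 1 supplies a $\kappa^{-1}$-stationary point $u$ of $R_0$. The corresponding $\mu$ violates (B3) for every $\varepsilon<1$. ∎

If every $R_\mu$ is convex, the Hessian condition holds automatically and its equations can be dropped. The same argument then gives $d\ge N$. The risk $\|u\|^2-2\beta^Tu$ attains this bound.

### A.4 A Volume Bound

Write $\langle P,H\rangle=\operatorname{tr}(PH)$ for symmetric matrices.

**Lemma A.2.** *Let $P_1,\dots,P_n$ be positive semidefinite matrices of order $w$. The convex set*
$$\mathcal Z=\{(\langle P_b,H\rangle)_{b\le n}:H\succeq0\}\cap[0,1]^n$$
*has volume at most $\big(42\,(w/n)^{1/4}\big)^n$.*

*Proof.* Restrict to the range of $\sum_bP_b$, and multiply each $P_b$ on both sides by the inverse square root of this sum. This preserves $\mathcal Z$ and does not increase $w$, so we may assume $\sum_bP_b=I$. The claim is trivial if all $P_b$ vanish or if $w>n/2$. Otherwise let $T=\lfloor n/(2w)\rfloor$, so that $T\ge n/(4w)$.

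For $W\in\mathbb R^{w\times T}$, define
$$\Psi_b(W)=\min\{\|P_b^{1/2}W\|_F^2,\,1\}.$$
The function $x\mapsto\min(x^2,1)$ is $2$-Lipschitz, and $\sum_b\|P_b^{1/2}(W-W')\|_F^2=\|W-W'\|_F^2$. Hence $\Psi=(\Psi_b)_b$ is $2$-Lipschitz from the Frobenius norm to the Euclidean norm.

Take $z\in\mathcal Z$, represented by $H\succeq0$ with spectral decomposition $\sum_i\lambda_iv_iv_i^T$. Then $\operatorname{tr}H=\sum_bz_b\le n$. Let $\xi=\sum_i\epsilon_i\sqrt{\lambda_i}\,v_i$ with independent uniform signs $\epsilon_i$, so that $\|\xi\|^2=\operatorname{tr}H$.

The variable $\xi^TP_b\xi$ is a quadratic form in the signs whose matrix $Q$ is positive semidefinite with trace $z_b$. Its mean is $z_b$ and its variance is $2\sum_{i\ne j}Q_{ij}^2\le2z_b^2\le2$.

Let the columns of $W$ be $T$ independent copies of $\xi/\sqrt T$. Then $\|W\|_F\le\sqrt n$. Truncation at $1$ does not increase the distance to $z_b$, so
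$$\mathbb E\|\Psi(W)-z\|^2\le2n/T .$$
Every $z\in\mathcal Z$ is therefore within $\sqrt{2n/T}$ of the image under $\Psi$ of the Frobenius ball of radius $\sqrt n$.

That ball has a $\sqrt{n/T}$-net of size at most $(1+2\sqrt T)^{wT}\le(3\sqrt T)^{n/2}$. Thus $\mathcal Z$ is covered by this many balls of radius $4\sqrt{n/T}$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so
$$\operatorname{vol}\mathcal Z\le(3\sqrt T)^{n/2}\big(4\sqrt{2\pi e/T}\big)^n\le\big(29\,T^{-1/4}\big)^n\le\big(42\,(w/n)^{1/4}\big)^n.\qquad∎$$

### A.5 Proof of Theorem 4.3

We use the following form of Lagrange duality [12, Section 8.3]. Let $\Theta$ be convex, let $g$ be a real affine function, and let $H$ be an affine map into the symmetric matrices. Suppose $H(\mu^\circ)\succ0$ for some $\mu^\circ\in\Theta$, and $g\ge0$ on $\{\mu\in\Theta:H(\mu)\succeq0\}$. Then there is $P\succeq0$ such that $g(\mu)-\langle P,H(\mu)\rangle\ge0$ for all $\mu\in\Theta$.

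**Part (a).** Take an $(\varepsilon,\kappa)$-benign surrogate on $\Theta_K=[-1,1]^m$. Theorem 4.2 gives $d\ge1$ and $(d+1)(d+2)\ge2m$, so $d\ge\sqrt{m/3}$. It remains to prove the bound involving $\kappa$. Put $n=m-1$ and $\delta=1/\kappa$.

*Step 1: covering a cube of mean vectors.* Define the block diagonal matrix
$$H_u(\mu)=\big(\nabla^2R_\mu(u)+\delta I\big)\ \oplus\ \begin{pmatrix}\delta I&\nabla R_\mu(u)\\ \nabla R_\mu(u)^T&\delta\end{pmatrix}.$$
It has order $2d+1$ and is affine in $\mu$. It is positive semidefinite exactly when $u$ is $\delta$-stationary for $R_\mu$. Let
$$\mathcal C=[-\tfrac1{16},\tfrac1{16}]^m,\qquad\mathcal C_u=\{\mu\in\mathcal C:H_u(\mu)\succ0\}.$$

By Proposition 1, every $R_\mu$ has a $(\delta/2)$-stationary point in the ball of radius $12\kappa^4$. Choose a $1/(4\kappa^2)$-net $\mathcal U$ of this ball with
$$|\mathcal U|\le(1+96\kappa^6)^d\le\kappa^{8d}.$$
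By (B2), every $R_\mu$ has a $(3\delta/4)$-stationary point in $\mathcal U$. Hence the sets $\mathcal C_u$, $u\in\mathcal U$, cover $\mathcal C$.

*Step 2: dual certificates.* Fix $u$ with $\mathcal C_u$ nonempty, choose $\mu^\circ\in\mathcal C_u$, and put $a=D(u)$. By (B3), for each $b\ne a$ the function $\varepsilon+\mu_a-\mu_b$ is nonnegative on $\{\mu\in\Theta_K:H_u(\mu)\succeq0\}$. Duality gives
$$\varepsilon+\mu_a-\mu_b=\langle P_b,H_u(\mu)\rangle+e_b(\mu),\tag{8}$$
where $P_b\succeq0$ and $e_b$ is affine and nonnegative on $[-1,1]^m$.

Nonnegativity on this cube implies $\|\nabla e_b\|_1\le e_b(0)$. Evaluating (8) at $\mu^\circ$ gives $e_b(\mu^\circ)\le\varepsilon+1/8\le5/8$. Therefore
$$\|\nabla e_b\|_1\le e_b(0)\le\tfrac58+\tfrac1{16}\|\nabla e_b\|_1,\qquad\text{so}\qquad\|\nabla e_b\|_1\le\tfrac23.\tag{9}$$

*Step 3: each $\mathcal C_u$ is small.* By (8), the affine map $\mu\mapsto(\langle P_b,H_u(\mu)\rangle)_{b\ne a}$ sends $\mathcal C_u$ into $[0,5/8]^n$. Its image therefore lies in the set $\mathcal Z$ of Lemma A.2, with $w=2d+1\le3d$.

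Fix $\mu_a$ and regard this as a map of the remaining $n$ coordinates. Its linear part is $-(I+B)$, where each row of $B$ has $\ell_1$ norm at most $2/3$ by (9). Every eigenvalue of $B$ has modulus at most $2/3$, so $|\det(I+B)|\ge3^{-n}$. Integrating over $\mu_a$ gives
$$\operatorname{vol}\mathcal C_u\le\tfrac18\,3^n\big(42\,(3d/n)^{1/4}\big)^n .$$

*Step 4: comparing volumes.* Since $\operatorname{vol}\mathcal C=8^{-(n+1)}$, Steps 1 and 3 give
$$1\le\kappa^{8d}\big(1008\,(3d/n)^{1/4}\big)^n .$$
Put $C_1=3\cdot1008^4$ and $x=n/(C_1d)$. Taking logarithms gives $x\log x\le(32/C_1)\log\kappa\le\log\kappa$.

If $x>2\log\kappa/\log\log\kappa$, then $x>\sqrt{\log\kappa}$, and so $x\log x>\log\kappa$. Hence $x\le2\log\kappa/\log\log\kappa$. Since $n\ge m/2$,
$$d\ge\frac m{4C_1}\,\frac{\log\log\kappa}{\log\kappa}.$$
Together with $d\ge\sqrt{m/3}$, this proves (a).

**Part (b).** Let $q$ be an integer with $1\le q\le\sqrt m$. Split $\mu$ into $\lceil m/q^2\rceil$ blocks $\mu^{(i)}$ of length $q^2$, padding the last block with zeros. Apply Lemma 4.1 to each block, with target dimension $q^2$, with $q$ groups, and with $\gamma=\varepsilon/2$. Then $\Gamma=(4q^2/\varepsilon)^{C_0q}$. Using separate variables for the blocks, define
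$$R_\mu(u)=\sum_iF_{\mu^{(i)}}(u^{(i)}).$$
Since $d_0(q^2)\le2q-1$, each block uses at most $5q$ variables. Hence $d\le10m/q$.

The oscillation of $R_\mu$ is at most $m\Gamma$, and its gradient and Hessian are $\Gamma$-Lipschitz. A $\Gamma^{-1}$-stationary point of $R_\mu$ is $\Gamma^{-1}$-stationary in each block. At such a point the block estimates form a vector $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le\varepsilon/2$, and the decoder $\arg\max_{a\in\mathcal A}\hat\mu_a$ has regret at most $\varepsilon$. The surrogate is therefore $(\varepsilon,\kappa)$-benign whenever $m\Gamma\le\kappa$.

Choose $q=\max\{1,\lfloor q_*\rfloor\}$, where
$$q_*=\min\Big\{\sqrt m,\ \frac{\log\kappa}{6C_0\log(\varepsilon^{-1}\log\kappa)}\Big\}.$$
For $C$ large enough, the assumption $\kappa\ge(m/\varepsilon)^C$ gives $m\le\sqrt\kappa$. It also gives $\Gamma\le\sqrt\kappa$ when $q=1$. If $q>1$, then $q\le q_*\le\log\kappa$, and $\varepsilon\le1/2$ yields
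$$\log\Gamma\le3C_0\,q\log(\varepsilon^{-1}\log\kappa)\le\tfrac12\log\kappa .$$
In both cases $m\Gamma\le\kappa$. Finally $q\ge q_*/2$, so $d\le20m/q_*$, which proves (b). ∎

### A.6 Proof of Corollary 4.4

Write $g(x)$ and $H(x)$ for the gradient and Hessian of $R_{\mu(x)}$ at $f(x)$. Taking $h=-g/\|g\|$, with $h=0$ where $g=0$, gives $\mathbb E\|g(X)\|\le\eta$.

Next let $h(x)$ be a measurable choice of unit eigenvector for $\lambda_{\min}(H(x))$ where this eigenvalue is negative, and zero elsewhere. This gives $\mathbb E[\max\{0,-\lambda_{\min}(H(X))\}]\le\eta$.

By Markov's inequality, $f(X)$ is $\kappa^{-1}$-stationary for $R_{\mu(X)}$ with probability at least $1-2\kappa\eta$. The regret is at most $\varepsilon$ on this event and at most $2$ otherwise. ∎
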